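# Depth-Independent Generalization Bounds for Graph Neural Networks with Nonnegative Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-based generalization bounds for graph neural networks multiply a spectral factor, formed from the diffusion matrix and the weights, by a polynomial in the depth. The spectral factor is known to be necessary. We ask whether the polynomial is necessary when the width is fixed. For ReLU networks with an entrywise nonnegative diffusion matrix, it is not: we prove a bound that converges uniformly over all depths and all graphs. The same holds for mean aggregation with any Lipschitz activation. The spectral norm cannot detect this phenomenon. At width two and spectral norm one, a single negative entry in the diffusion matrix makes the sample complexity linear in the depth, and so does replacing ReLU by tanh. The upper bound rests on a compression theorem. The layers of a nonexpansive network of bounded width can be grouped into a bounded number of blocks so that, on every graph, all the diffusion in a block can be performed before all of its nonlinearities, with small error.

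## 1 Introduction

Each layer of a graph neural network (GNN) extends its range by one hop, so long-range tasks call for many layers. It is therefore useful to know how much data each additional layer costs.

Ju, Li, Sharma, and Zhang [9] bound the generalization gap of an $l$-layer GNN in terms of $\|P_G\|^{l-1}\prod_t s_t$. Here $P_G$ is the diffusion matrix and $s_t$ bounds the spectral norm of the $t$-th weight matrix. They also show that this spectral factor is necessary. After dividing by it, their upper bound grows polynomially with $l$, while their lower bound is constant. For a graph convolutional network (GCN) with normalized weights the spectral factor is one, so only this unresolved part remains.

Without a graph, a network of fixed width $h$ pays a bounded price for depth. Everything after its first layer is a single Lipschitz function on $\mathbb R^h$, and such functions are learnable. This argument fails for GNNs. The input enters again at every layer through $P_G$, and different graphs can probe different layers. The parameter count and the space of computation trees both grow with $l$.

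**Our Contribution.** We give two results.

- First, at fixed width, the sample complexity is bounded independently of the depth for ReLU networks with any nonnegative diffusion matrix, and for mean aggregation with any Lipschitz activation (Theorem 3.1). This follows from a compression of the network to boundedly many stages, valid on all graphs at once (Theorem 3.2).
- Second, without nonnegativity or without homogeneity of the activation, the normalized gap can have order $\sqrt{l/N}$ for $N$ samples (Theorem 3.3). This matches parameter counting up to a logarithm.

The depth-independent rate is $N^{-c_h}$ with $c_h=h^{-O(h)}$. We show that the exponent cannot be larger than $O(1/h)$, and we do not close this gap in general. For symmetric diffusion matrices we attain the optimal order $1/h$ at the price of a factor $(\log l)^{1/3}$ (Theorem 4.4).

## 2 Related Work

**Generalization in Graph Neural Networks:** Garg et al. [5] and Liao et al. [11] give bounds in terms of the maximum degree. Ju et al. [9] and Sun and Lin [17] use the spectral norm of $P_G$, and Yi [21] uses $\|P_G^{l-1}\mathbf 1\|$. Levie [10] covers the space of inputs, with a bound that depends on the depth through a Lipschitz constant. See [18] for a survey. We know of no earlier bound for spectrally constrained GNNs that tends to zero uniformly in the depth.

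**Size-Independent Bounds:** Golowich et al. [7] remove the depth from bounds for feedforward networks by passing to a shallower network, under a bound on a product of Frobenius norms. Shamir [16] obtains width-independent bounds from spectral and Frobenius norms, with a sum over the layers. Like these works and [1], we proceed by compression. Our compression concerns the interleaving of weights and diffusion, which has no feedforward counterpart.

**Diffusion and Operator Splitting:** Separating propagation from feature transformation is a common design choice [20]. Theorem 3.2 is a nonlinear Trotter formula for this separation. Accumulating squared errors against an energy is standard for gradient flows [4, 15]. Mean width has served as a potential for descent curves [13] and for chasing convex bodies [2]. Theorem 4.4 uses the monotonicity of Dirichlet energy, known from work on over-smoothing [3].

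## 3 Depth-Independent Generalization Bounds

### 3.1 Problem setup

We observe $N$ independent examples $(X,G,y)$ from a distribution $\mathcal D$. The graph has $n$ nodes, where $n$ may vary. The feature matrix $X\in\mathbb R^{n\times d}$ has rows $x_v$. The diffusion matrix $P=P_G$ need not be symmetric. With $L=l-1\ge1$ and $H^{(0)}=X$, the network computes
$$
H^{(t)}=\sigma_t\big(PH^{(t-1)}W^{(t)}\big)\quad(1\le t\le L),\qquad f(X,G)=\tfrac1n\mathbf 1^\top H^{(L)}W^{(l)}. \tag{1}
$$
This is the convolutional case of the model in [9]. We do not treat its skip term $XU^{(t)}$. Each $\sigma_t$ acts on rows and is *nonexpansive*, by which we mean that it is 1-Lipschitz in the Euclidean norm and fixes the origin.

All hidden and output widths are at most $h$, while $d$ is arbitrary. The class $\mathcal H$ consists of the networks with $\|W^{(t)}\|\le s_t$ for all $t$, and $s=\prod_{t\le l}s_t$. The loss takes values in $[0,B]$ and is $\kappa$-Lipschitz in the prediction. The population and empirical risks are $\mathcal L(f)$ and $\hat{\mathcal L}(f)$.

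**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|U\|_2=(\mathbb E|U|^2)^{1/2}$ for random vectors. The unit ball of $\mathbb R^h$ is $\mathbb B$. The letter $C$ denotes absolute constants. Suprema over inputs range over the support of $\mathcal D$. The spectral factor is
$$
\Gamma_{\rm sp}=s\cdot\sup\ \|P\|^{L}\,\|X\|_F/\sqrt n .
$$
Since $\|X\|_F/\sqrt n\le\|X\|$, it is at most the corresponding factor in [9].

### 3.2 Main results

We consider two settings, each with its own scale $\Gamma$.

- **(A)** $P$ is entrywise nonnegative and each $\sigma_t$ is positively homogeneous, as ReLU is. Let $\Gamma=s\cdot\sup\frac1n\mathbf 1^\top P^Lr$, where $r_v=|x_v|$. Then $\Gamma\le\Gamma_{\rm sp}$.
- **(B)** $P$ is row-stochastic. Let $\Gamma=s\cdot\sup\max_v|x_v|$.

Setting (A) includes sum aggregation, mean aggregation and the symmetric GCN normalization.

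**Theorem 3.1.** *Assume (A) or (B), and let $c_h=(Ch)^{-(2h+4)}$. With probability at least $1-\delta$, every $f\in\mathcal H$ satisfies*
$$
\mathcal L(f)\le\hat{\mathcal L}(f)+22\,\kappa\,\Gamma\,N^{-c_h}+B\sqrt{\frac{\log(1/\delta)}{2N}} .
$$

The depth, the graphs and the feature dimension enter only through $\Gamma$.

After rescaling, both settings reduce to an *averaging network*
$$
z_t=\phi_t(Q_tz_{t-1}),\qquad 1\le t\le L .
$$
Here the $Q_t$ are row-stochastic matrices, the $\phi_t:\mathbb R^h\to\mathbb R^h$ are nonexpansive and act on rows, and the rows $z_0(v)$ lie in $\mathbb B$. Write $\Phi_{a,b}=\phi_b\circ\dots\circ\phi_{a+1}$. Given $0=t_0<\dots<t_K=L$, the *$K$-stage compression* is
$$
\tilde z_0=z_0,\qquad \tilde z_j=\Phi_{t_{j-1},t_j}\big(Q_{t_j}\cdots Q_{t_{j-1}+1}\,\tilde z_{j-1}\big). \tag{2}
$$
Each stage is a linear diffusion followed by one map that does not see the graph.

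**Theorem 3.2.** *Let $\phi_1,\dots,\phi_L$ be nonexpansive maps of $\mathbb R^h$, let $0<\epsilon\le1$, and put $a_h=20h(500h^2)^{h+1}$. There are times $t_0<\dots<t_K$ with $K\le(2/\epsilon)^{a_h}$ such that*
$$
|z_L(v)-\tilde z_K(v)|\le\epsilon
$$
*for all row-stochastic $Q_1,\dots,Q_L$, all $z_0$ with rows in $\mathbb B$, and all nodes $v$.*

No mixing or smoothness is assumed. The graph may mix arbitrarily slowly, so this is not an over-smoothing statement.

### 3.3 Comparison with prior art

The table shows what remains of each bound at fixed width after removing its norm and graph factors. We omit logarithms in the earlier bounds.

| Bound | Dependence on $l$ and $N$ |
|---|---|
| Ju et al. [9], including their constant $C\asymp l^3$ | $l^{5/2}N^{-1/2}$ |
| Liao et al. [11], Sun and Lin [17], Yi [21] | $l^{3/2}N^{-1/2}$ |
| Parameter counting | $l^{1/2}N^{-1/2}$ |
| **Theorem 4.4** (symmetric $P$) | $(\log l)^{1/3}N^{-1/(3h+8)}$ |
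| **Theorem 3.1** | $N^{-c_h}$ |

The third row is the argument of [12] applied to (1). Moving each $W^{(t)}$ by at most $\theta s_t$ within $\mathcal H$ changes $f$ by at most $l\theta\Gamma_{\rm sp}$. For $d\le h$, this gives a gap of order $\kappa\Gamma_{\rm sp}\sqrt{lh^2\log(lN)/N}$ for every $P$.

The first three rows are vacuous once $l\ge N$. Our bounds improve on them for networks that are very deep relative to their width, and are weaker for shallow networks.

### 3.4 Lower bounds

Let $\mathrm{Gap}=\mathbb E\sup_{f\in\mathcal H}(\mathcal L(f)-\hat{\mathcal L}(f))$.

**Theorem 3.3.** *Let $l\ge3$. In each case below there are norm bounds and a distribution with $\|P\|=1$, $\Gamma_{\rm sp}\le1$, $\kappa=1$ and $B=2$ for which the stated bound holds.*

1. *For ReLU, $h=d=2$, and matrices $P$ with exactly one negative entry, $\mathrm{Gap}\ge\frac1{100}\min\{1,\sqrt{(l-2)/N}\}$.*
2. *For tanh, $h=d=2$, and nonnegative $P$, the same lower bound holds.*
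3. *For ReLU, $h=d\ge3$, $l>N$, and the one-node graph with $P=1$, $\mathrm{Gap}\ge b_hN^{-2/(h-2)}$, where $b_h>0$ depends only on $h$.*

Parts 1 and 2 use weighted directed graphs. They show that neither hypothesis in (A) can be dropped. Part 3 shows that the exponent of any depth-independent bound must decay with the width.

## 4 Proof Techniques and Extensions

We follow an averaging network along a random walk from the output node back to the inputs. Draw $v_{t-1}$ from $Q_t(v_t,\cdot)$, and put $Z_t=z_t(v_t)$ and $\mathcal F_t=\sigma(v_t,\dots,v_L)$. Then
$$
Z_t=\phi_t(\mathbb E_tZ_{t-1}),\qquad\text{where }\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]. \tag{3}
$$

Define the reachable sets by $\mathcal R_0=\mathcal C_0=\mathbb B$, $\mathcal R_t=\phi_t(\mathcal C_{t-1})$ and $\mathcal C_t=\operatorname{conv}\mathcal R_t$. A *trajectory on $[a,b]$* is a process on a finite probability space that is adapted to a decreasing filtration, has $Z_a\in\mathcal C_a$, and satisfies (3) for $a<t\le b$. Deterministic orbits $\Phi_{a,t}(x)$ with $x\in\mathcal C_a$, including the zero orbit, are trajectories.

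For any adapted process $U$, set
$$
\Delta_tU=U_{t-1}-\mathbb E_tU_{t-1},\qquad D_t(U)=|\mathbb E_tU_{t-1}|^2-|U_t|^2 .
$$
Orthogonality and telescoping give
$$
\|U_a\|_2^2=\|U_b\|_2^2+\sum_{a<t\le b}\|\Delta_tU\|_2^2+\sum_{a<t\le b}\mathbb ED_t(U). \tag{4}
$$
For two trajectories on one filtration, $D_t(Z-Z')\ge0$. This is the squared distance destroyed by $\phi_t$. For a trajectory $Z$, write
$$
\alpha_t=\|\Delta_tZ\|_2^2,\qquad V(a,b)=\|Z_a-\mathbb E_bZ_a\|_2^2 .
$$
By (4), $\sum_t\alpha_t\le1$.

**Part I:** *The cost of reordering.* The compression error is controlled by a difference of two quadratic variations.

**Lemma 4.1.** *Let $Z$ be a trajectory on $[t_0,t_K]$. Put $\tilde Z_0=Z_{t_0}$ and $\tilde Z_j=\Phi_{t_{j-1},t_j}(\mathbb E_{t_j}\tilde Z_{j-1})$. Then*
$$
\|Z_{t_K}-\tilde Z_K\|_2^2\le\sum_{j=1}^KV(t_{j-1},t_j)-\sum_{t_0<t\le t_K}\alpha_t .
$$

**Part II:** *Few layers are exceptional.* Between boundedly many layers, the network nearly preserves all distances that a graph can test.

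**Lemma 4.2.** *For $0<\omega\le1$ there is a set $S(\omega)\subseteq\{1,\dots,L\}$ with $|S(\omega)|+1\le(624/\omega)^{2h+10}$ and the following property. If $(a,b]$ is disjoint from $S(\omega)$, then any two trajectories on $[a,b]$ on one filtration satisfy*
$$
\mathbb E_b\sum_{a<t\le b}D_t(Z-Z')\le\omega .
$$

**Proof Sketch.** Averaging creates new points, so following a fixed net forward does not suffice. We instead run particles backward in time, and add one whenever their convex hull misses part of $\mathcal R_t$. The mean width of the hull does not decrease in expectation, which bounds the number of additions. The distances between the particles then have bounded total drift, and they control all other trajectories.

**Part III:** *Choosing the blocks.* Lemma 4.2 allows an error of $\omega$ in each of far more than $1/\omega$ blocks, so a second argument is needed.

**Lemma 4.3.** *For $0<\epsilon\le1$ there are times $0=t_0<\dots<t_K=L$ with $K\le(2/\epsilon)^{a_h}$ such that every trajectory on $[0,L]$ satisfies $\sum_jV(t_{j-1},t_j)\le\sum_t\alpha_t+\epsilon^2$.*

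**Proof Sketch.** We choose each block at a scale where every axis of $\mathcal C_a$ is either very long or very short. The short directions contribute almost nothing. In the long directions, inner products with fixed orbits serve as coordinates. The drift of these coordinates has bounded total variation and is small in each block, so its squares have a small sum.

Lemmas 4.1 and 4.3, applied to the walk from a fixed node, prove Theorem 3.2. To deduce Theorem 3.1 we cannot afford to encode the times $t_j$, which would cost $\log l$ each. We use instead that, on a fixed sample, $t\mapsto\mathbb E_tU$ has an $\epsilon$-net of size about $\epsilon^{-2}$.

### 4.1 Extensions

For symmetric diffusion, one geometric sequence of times works for all networks of all widths.

**Theorem 4.4.** *Let $P$ be symmetric and nonnegative, and let the $\phi_t$ be nonexpansive and positively homogeneous. For $0<\epsilon\le1$, put $t_0=0$ and $t_j=\min\{L,\lfloor(1+\epsilon^2)(t_{j-1}+1)\rfloor\}$. This sequence reaches $L$ after $K\le1+2\epsilon^{-2}\log L$ steps. If $F_t=\phi_t(PF_{t-1})$, $\tilde F_0=F_0$ and $\tilde F_j=\Phi_{t_{j-1},t_j}(P^{t_j-t_{j-1}}\tilde F_{j-1})$, then*
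$$
\|F_L-\tilde F_K\|_F\le\epsilon\,\|P\|^L\|F_0\|_F .
$$
*Consequently, under (A) with symmetric $P$, the term $22\kappa\Gamma N^{-c_h}$ in Theorem 3.1 can be replaced by $C\kappa\Gamma_{\rm sp}(\log l)^{1/3}N^{-1/(3h+8)}$.*

By part 3 of Theorem 3.3 with $l=N+1$, this exponent of $N$ is optimal up to a constant factor.

## 5 Conclusion

At fixed width and fixed spectral factor, the sample complexity of a GNN can be bounded in the depth or linear in it. Nonnegative diffusion with homogeneous activations gives the first behavior, and dropping either condition allows the second. The main open problem is whether Theorem 3.1 holds with $c_h$ of order $1/h$. Our loss comes from the pigeonhole argument over scales in Lemma 4.3.

## Appendix A: Proofs

We use the following standard results.

**Fact A.1.**

(a) For $0<\theta\le1$, any subset of the unit ball of a $k$-dimensional normed space contains a $\theta$-net of itself of size at most $(3/\theta)^k$ [19].

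(b) (Sudakov–Fernique [19].) For finite $A\subset\mathbb R^h$, let $w(A)$ be the average of $\max_{x\in A}\langle u,x\rangle$ over unit vectors $u$. Then $w(\phi(A))\le w(A)$ for every 1-Lipschitz map $\phi$ of $\mathbb R^h$.

(c) (John [8].) For every compact convex set $A=-A\subset\mathbb R^h$ there is a centered, possibly degenerate ellipsoid $\mathcal E$ with $h^{-1/2}\mathcal E\subseteq A\subseteq\mathcal E$.

(d) If the empirical Rademacher complexity of the loss class is at most $\mathfrak R$ on every sample, then $\sup_f(\mathcal L-\hat{\mathcal L})\le2\mathfrak R+B\sqrt{\log(1/\delta)/(2N)}$ with probability at least $1-\delta$. A set of $M$ vectors in $[-c,c]^N$ has Rademacher complexity at most $c\sqrt{2\log M/N}$ [14].

### A.1 Proof of Lemma 4.1

Let $(a,b]=(t_{j-1},t_j]$, and let $Z'$ be the trajectory with $Z'_a=\mathbb E_b\tilde Z_{j-1}$. This starting value is $\mathcal F_b$-measurable. Hence $\Delta_tZ'=0$ on $(a,b]$ and $Z'_b=\tilde Z_j$. Apply (4) to $Z-Z'$ and drop the nonnegative terms $D_t$:
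$$
\|Z_b-\tilde Z_j\|_2^2+\sum_{a<t\le b}\alpha_t\le\|Z_a-\mathbb E_b\tilde Z_{j-1}\|_2^2=V(a,b)+\|\mathbb E_b(Z_a-\tilde Z_{j-1})\|_2^2 .
$$
The last term is at most $\|Z_a-\tilde Z_{j-1}\|_2^2$. Summing over $j$ proves the lemma. ∎

### A.2 Proof of Lemma 4.2

Call $(a,b]$ *active* if some pair of trajectories on $[a,b]$ has $\sum_{a<t\le b}\mathbb ED_t(Z-Z')>\omega$. An inactive interval satisfies the conditional bound in the lemma, because we may condition on an atom of $\mathcal F_b$. Put
$$
\eta=\frac{\omega}{52},\qquad \mu=\frac\eta2\Big(\frac\eta{12}\Big)^h,\qquad M=\Big\lceil\frac1{\mu\eta^2}\Big\rceil+1\le\Big(\frac{12}\eta\Big)^{h+3}.
$$
We show that any family of disjoint active intervals has fewer than $2M^2/\eta^4$ members. This suffices. Choose disjoint active intervals greedily by earliest right endpoint. Their right endpoints meet every active interval, so they form the required set $S(\omega)$.

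**Step 1: a particle system.** By the definition of $\mathcal R_t$, every $x\in\mathcal R_t$ with $t\ge1$ equals $\phi_t(\mathbb Ex^-)$ for a finitely supported random point $x^-\in\mathcal R_{t-1}$. We call the passage from $x$ to $x^-$ a *backward step*.

Start at time $L$ with one particle, which stays at the origin throughout. At each time $t=L,\dots,0$, do the following.

1. While there are fewer than $M$ particles and some point of $\mathcal R_t$ is farther than $\eta$ from their convex hull, create a particle at that point.
2. If $t\ge1$, let every particle except the first take a backward step.

Let $Y_{t,j}$ be the position of particle $j$ at time $t$. The $\sigma$-field at time $t$ records the history through the births at time $t$. From its birth down to time $0$, each particle is a trajectory.

The mean width $w$ of the particle set lies in $[0,1]$. A backward step does not decrease it in expectation, since by Jensen's inequality and Fact A.1(b),
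$$
\mathbb E_t\,w(\{Y_{t-1,j}\})\ge w(\{\mathbb E_tY_{t-1,j}\})\ge w(\{Y_{t,j}\}).
$$
When a particle is born at $x$, some unit vector $u_0$ has $\langle u_0,x-x'\rangle>\eta$ for all existing particles $x'$. Then $\langle u,x-x'\rangle\ge\eta/2$ whenever $|u-u_0|\le\eta/4$. By Fact A.1(a), this cap has measure at least $(\eta/12)^h$. Each birth therefore raises $w$ by at least $\mu$. The expected number of births is at most $1/\mu$, so the population reaches $M$ with probability at most $\eta^2$.

Let $\beta_t$ be the expected number of births at time $t-1$. Summing over pairs of particles alive at time $t$, let
$$
\gamma_t=\mathbb E\sum_{i<j}\big(|Y_{t-1,i}-Y_{t-1,j}|^2-|Y_{t,i}-Y_{t,j}|^2\big)
=\mathbb E\sum_{i<j}\big(D_t(Y_i-Y_j)+|\Delta_t(Y_i-Y_j)|^2\big).
$$
The first expression telescopes for each pair, so $\sum_t(\beta_t+\gamma_t)\le M+4\binom M2\le2M^2$. If there were at least $2M^2/\eta^4$ disjoint active intervals, one of them would satisfy
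$$
\sum_{a<t\le b}(\beta_t+\gamma_t)\le\eta^4. \tag{5}
$$
We show that an interval satisfying (5) is inactive.

**Step 2: approximating a trajectory by particles.** Let $Z,Z'$ be trajectories on $[a,b]$. Take the product of their filtered space with that of the particles. From now on, use only the particles alive at time $b$, and sum over $t\in(a,b]$. Put $g_t=\sum_{i<j}D_t(Y_i-Y_j)$. Since one particle is the zero orbit, (5) gives
$$
\sum_t\mathbb Eg_t\le\eta^4,\qquad \sum_t\mathbb E\sum_j|\Delta_tY_j|^2\le\eta^4 .
$$

Outside an event of probability $2\eta^2$, no birth occurs at times $a,\dots,b-1$ and the population stays below $M$. In that case the hull of the $Y_{a,j}$ is within $\eta$ of every point of $\mathcal R_a$, and hence of $\mathcal C_a$.

Choose an $\mathcal F_a$-measurable probability vector $\lambda$ such that $\sum_j\lambda_jY_{a,j}$ is the point of the hull nearest to $Z_a$. Set $\lambda_t=\mathbb E_t\lambda$ and $m_t=\sum_j\lambda_{t,j}Y_{t,j}$. The hull contains the origin, so $|Z_a-m_a|\le1$ always. Thus
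$$
\|Z_a-m_a\|_2^2\le3\eta^2 .
$$

Next, $\mathbb E_tm_{t-1}=\sum_j\lambda_{t,j}\mathbb E_tY_{t-1,j}+c_t$, where $c_t=\mathbb E_t\sum_j(\lambda_{t-1,j}-\lambda_{t,j})\Delta_tY_j$. Since $\sum_t\|\lambda_{t-1}-\lambda_t\|_2^2\le1$, the Cauchy–Schwarz inequality gives $\sum_t\mathbb E|c_t|\le\eta^2$. Define $\lambda',m',c'$ from $Z'$ in the same way.

**Step 3: comparing the losses of distance.** For probability vectors $p,q$ and points $x_i$,
$$
\Big|\sum_ip_ix_i-\sum_iq_ix_i\Big|^2=\sum_{i,j}\big(p_iq_j-\tfrac12p_ip_j-\tfrac12q_iq_j\big)|x_i-x_j|^2 .
$$
Apply this identity to the points before and after $\phi_t$. All points lie in $\mathbb B$, so removing $c_t$ changes a squared distance by at most $4|c_t|$. We obtain
$$
D_t(Z-m)\ge\sum_j\lambda_{t,j}D_t(Z-Y_j)-g_t-4|c_t|\ge-g_t-4|c_t|,
$$
$$
D_t(m-m')\le g_t+4|c_t|+4|c'_t| .
$$

Consider the seminorm $[U]=(\|U_b\|_2^2+\sum_t\|\Delta_tU\|_2^2)^{1/2}$. By (4), $[U]^2=\|U_a\|_2^2-\sum_t\mathbb ED_t(U)$. The estimates above give
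$$
[Z-m]\le3\eta,\qquad [Z'-m']\le3\eta,\qquad [m-m']\ge\|m_a-m_a'\|_2-3\eta\ge\|Z_a-Z_a'\|_2-7\eta .
$$
Hence $[Z-Z']\ge\|Z_a-Z'_a\|_2-13\eta$. Both $[Z-Z']$ and $\|Z_a-Z'_a\|_2$ are at most $2$, so
$$
\sum_t\mathbb ED_t(Z-Z')=\|Z_a-Z_a'\|_2^2-[Z-Z']^2\le52\eta=\omega .
$$
The interval is inactive. ∎

### A.3 Proof of Lemma 4.3 and Theorem 3.2

In this subsection vectors are columns.

**Step 1: the partition.** Put $\rho_0=\epsilon^2/(1000h)$. For $0\le i\le h$, let
$$
\rho_{i+1}=\rho_i^{500h^2},\qquad S_i=S(\rho_i^4)\cup S(\rho_i^{70h}).
$$
Since $624\le1/\rho_i$ and $2h+10\le12h$, Lemma 4.2 gives
$$
|S(\rho_i^4)|+1\le\rho_i^{-60h},\qquad |S_i|+1\le\rho_i^{-853h^2}. \tag{6}
$$

For each time $a$, apply Fact A.1(c) to $\operatorname{conv}(\mathcal C_a\cup-\mathcal C_a)$. The ellipsoid has $h$ semi-axes, so one of the $h+1$ intervals $(\rho_{i+1},\rho_i]$ contains none of their lengths. Fix such an $i$ and call it the *type* of $a$.

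Build the blocks from left to right. Suppose the next block starts at a time $a$ of type $i$.

- If $a+1\in S_i$, take the *single* block $(a,a+1]$.
- Otherwise take the *long* block $(a,b]$, the longest interval starting at $a$ that is disjoint from $S_i$.

There are at most $|S_i|$ single blocks and $|S_i|+1$ long blocks of type $i$. Since $1/\rho_0\le(2/\epsilon)^{10h}$,
$$
K\le2(h+1)\rho_h^{-853h^2}\le\rho_{h+1}^{-2}\le(2/\epsilon)^{a_h}.
$$

**Step 2: reference orbits.** Fix $i$, and write $\rho=\rho_i$ and $\omega=\rho^{70h}$. A *phase* is a maximal interval of layers $(p,p']$ disjoint from $S(\rho^4)$. Each long block of type $i$ lies in one phase. For each phase, choose a $\rho^2$-net $\{q_{p,j}\}$ of $\mathcal C_p$ with $M\le\rho^{-3h}$ points, and let $q_{t,j}=\Phi_{p,t}(q_{p,j})$. By (6), there are at most $\rho^{-63h}$ such orbits over all phases.

We claim that for $p\le a\le p'$, every $x\in\mathcal R_a$ is within $2\rho^2$ of some $q_{a,j}$. Backward steps produce a trajectory $Y$ on $[p,a]$ with $\mathcal F_a$ trivial and $Y_a=x$. Let $Y'$ be an independent copy. Applying (4) and Lemma 4.2 to $Y-Y'$ gives
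$$
2\|Y_p-\mathbb EY_p\|_2^2-2\sum_{p<t\le a}\|\Delta_tY\|_2^2\le\rho^4 .
$$
Lemma 4.1 with one block yields $|x-\Phi_{p,a}(\mathbb EY_p)|\le\rho^2$. The point $\mathbb EY_p$ is within $\rho^2$ of the net, and the claim follows.

**Step 3: coordinates on a long block.** Let $(a,b]$ be a long block of type $i$. Let $\Pi$ be the orthogonal projection onto the span of the axes at time $a$ that are longer than $\rho$. Then $|(I-\Pi)x|\le\rho_{i+1}$ for all $x\in\mathcal C_a$.

Let $A_t$ be the $M\times h$ matrix with rows $q_{t,j}^\top$. For a unit vector $u$ in the range of $\Pi$, Fact A.1(c) and Step 2 give
$$
|A_au|\ge\max_{x\in\mathcal R_a}|\langle x,u\rangle|-2\rho^2\ge\rho/\sqrt h-2\rho^2\ge\rho^2 .
$$
The pseudoinverse $T=(A_a\Pi)^+$ therefore satisfies $\|T\|\le\rho^{-2}$ and $TA_a\Pi=\Pi$. Also,
$$
\|TA_a(I-\Pi)\|\le\rho^{-2}\sqrt M\rho_{i+1}\le\rho^3 .
$$
It follows that $\|TA_a\|\le1+\rho^3$, and that
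$$
|x-TA_ax|\le2\rho_{i+1}\qquad(x\in\mathcal C_a). \tag{7}
$$

For $a\le t\le b$, apply Lemma 4.2 to pairs of orbits, including the zero orbit. By polarization, every entry of $A_tA_t^\top-A_aA_a^\top$ has absolute value at most $\omega$. Hence
$$
\|TA_t\|^2\le(1+\rho^3)^2+\rho^{-4}M\omega\le(1+\rho_0)^2. \tag{8}
$$

**Step 4: the drift of the coordinates.** Let $Z$ be any trajectory on $[0,L]$. Summing over $t\in(a,b]$,
$$
A_aZ_a-A_bZ_b=\sum_tA_{t-1}\Delta_tZ+\sum_tu_t,\qquad u_t=A_{t-1}\mathbb E_tZ_{t-1}-A_tZ_t .
$$
By polarization, the $j$-th coordinate of $u_t$ is $\frac12\big(D_t(Z)+D_t(q_j)-D_t(Z-q_j)\big)$. Its absolute value is at most the $\mathcal F_t$-measurable variable
$$
g_{t,j}=\tfrac12\big(D_t(Z)+D_t(q_j)+D_t(Z-q_j)\big).
$$
Let $\Lambda_j=\sum_tg_{t,j}$. Lemma 4.2 on $[a,t]$ gives $\mathbb E_t\sum_{a<t'\le t}g_{t',j}\le3\omega/2$. As in Garsia's inequality for increasing processes [6],
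$$
\mathbb E\Lambda_j^2\le2\sum_t\mathbb E\Big[g_{t,j}\,\mathbb E_t\sum_{a<t'\le t}g_{t',j}\Big]\le3\omega\,\mathbb E\Lambda_j .
$$

The vector $TA_bZ_b$ is $\mathcal F_b$-measurable, so $V(a,b)\le\|Z_a-TA_bZ_b\|_2^2$. Using (7), (8) and the orthogonality of martingale differences,
$$
\sqrt{V(a,b)}\le(1+\rho_0)\Big(\sum_{a<t\le b}\alpha_t\Big)^{1/2}+\zeta,\qquad
\zeta=2\rho_{i+1}+\Big(3\omega\rho^{-4}\sum_j\mathbb E\Lambda_j\Big)^{1/2}. \tag{9}
$$
A single block satisfies the inequality in (9) with $\zeta=0$, since $V(a,a+1)=\alpha_{a+1}$.

**Step 5: summation.** Fix one orbit $q_j$. By (4), the sum of $\mathbb E\Lambda_j$ over all long blocks of type $i$ in its phase is at most $\frac12(1+1+4)=3$. Summing over the blocks of type $i$,
$$
\sum\zeta^2\le8\rho^{-853h^2}\rho_{i+1}^2+18\rho^{70h-4-63h}\le26\rho^3 .
$$
Over all types, $\sum\zeta^2\le26(h+1)\rho_0^3\le\rho_0^2$. Let $\alpha=\sum_t\alpha_t\le1$. Minkowski's inequality and (9) give
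$$
\sum_jV(t_{j-1},t_j)\le(\sqrt\alpha+2\rho_0)^2\le\alpha+\epsilon^2 .
$$
This proves Lemma 4.3.

For Theorem 3.2, start the walk at $v_L=v$. By the Markov property, $\tilde Z_j=\tilde z_j(v_{t_j})$. Lemmas 4.1 and 4.3 give $|z_L(v)-\tilde z_K(v)|^2\le\epsilon^2$. ∎

### A.4 Proof of Theorem 3.1

**Reduction to an averaging network.** Pad all hidden vectors with zeros to lie in $\mathbb R^h$. Let $R=1$ under (A) and $R=\Gamma/s$ under (B). Put $\tau_t=Rs_1\cdots s_t$, and define the nonexpansive maps
$$
\phi_1(z)=\sigma_1(\tau_1z)/\tau_1,\qquad \phi_t(z)=\sigma_t(\tau_{t-1}zW^{(t)})/\tau_t\quad(t\ge2).
$$
The initial state is $z_0(v)=\xi_vW^{(1)}/s_1$, with $\xi_v$ and $Q_t$ chosen as follows.

- Under (B), take $\xi_v=x_v/R$ and $Q_t=P$. Then $H^{(t)}=\tau_tz_t$ for $t\ge1$.
- Under (A), let $r_t=P^tr$. At level $t$, keep only the nodes with $r_t(v)>0$; the other rows of $H^{(t)}$ vanish. Take $\xi_v=x_v/r_0(v)$ and $Q_t(v,u)=P_{vu}r_{t-1}(u)/r_t(v)$. This matrix is row-stochastic, and homogeneity gives $H^{(t)}_v=\tau_tr_t(v)z_t(v)$ for $t\ge1$.

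Finally, absorb $W^{(l)}/s_l$ into $\phi_L$. In both settings,
$$
f(X,G)=\gamma\sum_v\pi(v)z_L(v), \tag{10}
$$
where $0\le\gamma\le\Gamma$ and $\pi$ is a probability vector. If $r_L=0$ under (A), take $\gamma=0$ and any walk.

The objects $\gamma,\pi,Q_t,\xi$ depend only on the input, and $|\xi_v|\le1$. The maps $\phi_t$ depend only on the weights. A *compression of $f$* is obtained by replacing $z_L$ with $\tilde z_K$ in (10).

**Proposition A.2.** *Let $0<\epsilon\le1$ and $\Gamma'\ge\Gamma$. Suppose every $f\in\mathcal H$ has a compression with at most $K$ stages that is within $\epsilon\Gamma'$ of $f$ on all inputs. Then on every sample, the empirical Rademacher complexity of the loss class is at most*
$$
\kappa\Gamma'\Big(5\epsilon+\sqrt{(CK/\epsilon)^{h+2}/N}\Big).
$$

*Proof.* Draw an example $i$ uniformly, draw $v_L$ from its distribution $\pi$, and run its walk. Let $\mathcal F_t=\sigma(i,v_t,\dots,v_L)$. This filtered space does not depend on the network. A compression predicts $\gamma_i\mathbb E[\tilde Z_K\mid i]$ on example $i$, so it suffices to cover the variables $\tilde Z_K$ in $\|\cdot\|_2$. We pad shorter compressions with identity stages.

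*The first layer.* The second-moment matrix of $\xi=\xi_{v_0}$ has trace at most one. As in [16], let $\Pi$ project onto its top $k=\lceil h/\epsilon^2\rceil$ eigenvectors, with $\Pi=I$ if $d\le k$. If $W$ has $h$ columns and $\|W\|\le1$, then $\|\xi(I-\Pi)W\|_2^2\le h/k\le\epsilon^2$. An $\epsilon$-net of the matrices $\Pi W$ therefore gives a $2\epsilon$-cover $\mathcal N_0$ of the possible $Z_0$. Its elements are $\mathbb B$-valued, and $\log|\mathcal N_0|\le kh\log(3/\epsilon)$.

*The maps.* Let $\theta=\epsilon/K$, and fix a $\theta/4$-net of $\mathbb B$. For a nonexpansive map, record the net point nearest to the image of each net point. Two maps with the same record differ by at most $\theta$ on $\mathbb B$. Choosing one map per record gives a uniform $\theta$-net $\mathcal M$ with $\log|\mathcal M|\le(C/\theta)^{h+1}$.

*The times.* For a $\mathbb B$-valued variable $U$ and $t\le t'$,
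$$
\|\mathbb E_tU-\mathbb E_{t'}U\|_2^2=\|\mathbb E_tU\|_2^2-\|\mathbb E_{t'}U\|_2^2 .
$$
The squared norms on the right lie in $[0,1]$. Hence $\{\mathbb E_tU\}_t$ contains a $\theta$-net $\mathcal T(U)$ of size at most $\lceil\theta^{-2}\rceil$.

Now define
$$
\mathcal N_j=\{\Psi(U'):\ \Psi\in\mathcal M,\ U'\in\mathcal T(U),\ U\in\mathcal N_{j-1}\}.
$$
Conditional expectations and the maps $\Phi_{a,b}$ do not increase distances in $\|\cdot\|_2$, so each stage adds at most $2\theta$ to the error. Thus $\mathcal N_K$ is a $4\epsilon$-cover, and $2\log|\mathcal N_K|\le(CK/\epsilon)^{h+2}$.

The loss vector of every $f$ is within $5\epsilon\kappa\Gamma'$, in root mean square, of the loss vector of some element of $\mathcal N_K$. After subtracting the losses of the zero prediction, the latter vectors have entries in $[-\kappa\Gamma,\kappa\Gamma]$. Fact A.1(d) completes the proof. ∎

By Theorem 3.2, the proposition applies with $\Gamma'=\Gamma$ and $K\le(2/\epsilon)^{a_h}$. If the constant in $c_h$ is large enough, then $(CK/\epsilon)^{h+2}\le(2/\epsilon)^{1/c_h-2}$. Taking $\epsilon=2N^{-c_h}$ bounds the Rademacher complexity by $11\kappa\Gamma N^{-c_h}$. If this $\epsilon$ exceeds one, the trivial bound $\kappa\Gamma$ is already smaller. Fact A.1(d) now gives Theorem 3.1. ∎

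### A.5 Proof of the lower bounds (Theorem 3.3)

Say that $m$ inputs are *shattered with margin $\gamma$* if there are thresholds $\theta_i$ with the following property. For every $\chi\in\{\pm1\}^m$, some $f\in\mathcal H$ has outputs $f_i$ satisfying $\chi_i(f_i-\theta_i)\ge\gamma$ for all $i$.

Draw the input uniformly from these, with an independent uniform label $y\in\{\pm1\}$. Use the loss $1-yf$, clipped to $[0,2]$. The clipping is inactive because $|f|\le\Gamma_{\rm sp}\le1$. Let $\Sigma_i$ be the sum of the labels observed on input $i$. Then
$$
\mathcal L(f)-\hat{\mathcal L}(f)=\frac1N\sum_i\Sigma_if_i .
$$
With $\nu=N/m$, we have $\mathbb E\Sigma_i=0$, $\mathbb E\Sigma_i^2=\nu$ and $\mathbb E\Sigma_i^4\le\nu+3\nu^2$. Hölder's inequality gives $\mathbb E|\Sigma_i|\ge\nu/\sqrt{1+3\nu}$. Therefore
$$
\mathrm{Gap}\ge\frac\gamma N\sum_i\mathbb E|\Sigma_i|\ge\frac\gamma2\min\{1,\sqrt{m/N}\}. \tag{11}
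$$

We also use a change of frame for ReLU. Let $O_0=I$, and take $W^{(t)}=O_{t-1}^\top O_t$ with each $O_t$ orthogonal. In the coordinates $H^{(t)}O_t^\top$, layer $t$ applies $P$ and then projects each row onto the orthant spanned by the columns of $O_t$. We may thus choose any orthant at each layer.

**Part 1.** Let $n=4L$, $s_l=\sqrt n$, and $s_t=1$ otherwise. For $1\le i\le L-1$, define input $i$ as follows. Let $p_0,\dots,p_{L-1},q_0,\dots,q_{i-1}$ be indicator vectors of distinct nodes. Let $p_L$ be the unit-norm indicator of the remaining $n_L\ge n/2$ nodes. Put
$$
P=\sum_{t\ne i}p_tp_{t-1}^\top+\sum_{1\le t<i}q_tq_{t-1}^\top+\frac{p_i(p_{i-1}-q_{i-1})^\top}{\sqrt2},\qquad X=\frac{p_0\,(1,0)+q_0\,(1,1)}{\sqrt3}.
$$
The matrix $P$ is a partial isometry with one negative entry, and $\|X\|_F=1$.

At each layer, the network chooses between the quadrant $\mathcal K_-$ with angles $[0,\pi/2]$ and the quadrant $\mathcal K_+$ with angles $[-\pi/4,\pi/4]$. It reads out $\sqrt n$ times the first coordinate.

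Both quadrants contain $(1,0)$ and $(1,1)$, so the projections do nothing before layer $i$. At layer $i$, the only nonzero row is $(0,-1)/\sqrt6$. The quadrant $\mathcal K_-$ sends it to zero, and $\mathcal K_+$ sends it to $(\frac12,-\frac12)/\sqrt6$. Later projections either fix this row or send it to $(\frac12,0)/\sqrt6$, which both quadrants fix.

The output is therefore $0$ or $\sqrt{n_L/n}/(2\sqrt6)>0.06$, according to the choice at layer $i$ alone. Apply (11) with $\gamma=0.03$ and $m=l-2$.

**Part 2.** For input $1\le i\le L-1$, let $p_0,\dots,p_L$ be unit-norm indicators of disjoint node sets. Their sizes are $n_i=1$, $n_L=100L^2$, and $n_t=100L$ otherwise. The total $n$ does not depend on $i$, and $n_L\ge n/2$. Put $P=\sum_tp_tp_{t-1}^\top$ and $X=p_0u_0^\top$, where $u_0=(1,0)^\top$. Again let $s_l=\sqrt n$ and $s_t=1$ otherwise.

The network chooses $u_t\in\{(1,0)^\top,(1,1)^\top/\sqrt2\}$ and uses $W^{(t)}=u_{t-1}u_t^\top$ and $W^{(l)}=\sqrt n\,u_L$. Then $H^{(t)}=a_tp_tu_t^\top$, where
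$$
a_0=1,\qquad a_t=\sqrt{k_t}\tanh(a_{t-1}/\sqrt{k_t}),\qquad k_t=n_t\,|\operatorname{supp}u_t| .
$$
For $t\ne i$, the inequality $\tanh x\ge x-x^3/3$ gives $0\le a_{t-1}-a_t\le1/(300L)$. The map at layer $i$ is increasing and 1-Lipschitz. Thus $a_L\in[\tau-\frac1{300},\tau]$, where the choice of $u_i$ determines whether
$$
\tau=\tanh1<0.762\qquad\text{or}\qquad\tau=\sqrt2\tanh(1/\sqrt2)>0.860 .
$$
The output is $\sqrt{n_L/n}\,a_L$, so (11) again applies with $\gamma=0.03$ and $m=l-2$.

**Part 3.** Let all $s_t=1$ and put $a=h^{-1/2}$. By a packing argument, there are unit vectors $u_1,\dots,u_N\in\mathbb R^{h-1}$ with $\langle u_i,u_j\rangle\le1-\beta$ for $i\ne j$, where $\beta=b_h'N^{-2/(h-2)}\le\frac12$. Let $x_i=(1,au_i)$. Say that a point has *kind $j$* if it equals $(p,qu_j)$ with $p\ge1$ and $0\le q\le a$.

A unit vector with first coordinate at least $a$ has nonnegative inner product with points of every kind. There is an orthonormal basis whose first coordinates all equal $a$. Its orthant fixes all these points, and we call it *idle*.

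Let $\nu_i=(a(1-\beta),-u_i)$. It has nonnegative inner product with every point of kind $j\ne i$, while $\langle\nu_i,x_i\rangle=-a\beta$. Complete $\nu_i/|\nu_i|$ to an orthonormal basis whose other vectors have equal positive first coordinates. These coordinates are at least $\sqrt{(1-a^2)/(h-1)}=a$.

Projection onto this orthant fixes all points of kind $j\ne i$. It sends $x_i$ to $x_i+a\beta\nu_i/|\nu_i|^2$, which has kind $i$ and a first coordinate larger by at least $\beta/(4h)$.

At layer $i\le N$, choose either this orthant or the idle one, and use the idle one at all later layers. Read out the first coordinate. The inputs $x_i/\sqrt2$ have norm at most one and are shattered with margin $\beta/(12h)$. Apply (11) with $m=N$. ∎

### A.6 Proof for symmetric diffusion (Theorem 4.4)

For $1\le j<K$ we have $t_j+1>(1+\epsilon^2)(t_{j-1}+1)$. Since $t_{K-1}+1\le L$, this gives $K\le1+2\epsilon^{-2}\log L$.

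It suffices to prove the approximation on each connected component on which $P\ne0$. By homogeneity, assume $\|P\|=1$. Let $p>0$ be the unit Perron vector, so $Pp=p$. The matrix $Q(v,u)=P_{vu}p_u/p_v$ is row-stochastic with stationary law $p_v^2$. The rows $z_t(v)=F_t(v)/p_v$ form an averaging network, and we rescale $F_0$ so that the rows of $z_0$ lie in $\mathbb B$. Run the walk from stationarity.

Define
$$
\mathcal Q(F)=\|F\|_F^2-\|PF\|_F^2=\frac12\sum_{u,v}(P^2)_{uv}\,p_up_v\,\Big|\frac{F(u)}{p_u}-\frac{F(v)}{p_v}\Big|^2 .
$$
The first expression and the spectral theorem give $\mathcal Q(PF)\le\mathcal Q(F)$. The second expression and homogeneity give $\mathcal Q(\phi_t(F))\le\mathcal Q(F)$. Hence $\alpha_t=\mathcal Q(F_{t-1})$ is nonincreasing in $t$. Since $1-x^k\le k(1-x)$ on $[0,1]$,
$$
V(a,b)=\|F_a\|_F^2-\|P^{b-a}F_a\|_F^2\le(b-a)\alpha_{a+1}.
$$

Every nonincreasing nonnegative sequence satisfies
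$$
\sum_j(t_j-t_{j-1})\,\alpha_{t_{j-1}+1}\le(1+\epsilon^2)\sum_t\alpha_t .
$$
By linearity, it is enough to check this for $\alpha_t=\mathbf 1\{t\le k\}$. The left side is then $t_j$ for the largest $j$ with $t_{j-1}+1\le k$, and $t_j\le(1+\epsilon^2)k$. Lemma 4.1 and (4) now give
$$
\|F_L-\tilde F_K\|_F^2\le\epsilon^2\sum_t\alpha_t\le\epsilon^2\|F_0\|_F^2 .
$$

For the generalization bound, take the maps $\phi_t$ of Appendix A.4 and $F_0=XW^{(1)}/s_1$. In the notation of that subsection, homogeneity gives $F_t(v)=r_t(v)z_t(v)$ and $\tilde F_j(v)=r_{t_j}(v)\tilde z_j(v)$. The network and its compression therefore differ by
$$
\Big|\frac sn\mathbf 1^\top(F_L-\tilde F_K)\Big|\le\epsilon\Gamma_{\rm sp}.
$$
Apply Proposition A.2 with $\Gamma'=\Gamma_{\rm sp}$ and $K\le C\epsilon^{-2}\log l$. Choose $\epsilon=C'(\log l)^{1/3}N^{-1/(3h+8)}$ for a large absolute constant $C'$. Then $(CK/\epsilon)^{h+2}\le N\epsilon^2$, so the Rademacher complexity is at most $6\kappa\Gamma_{\rm sp}\epsilon$. This bound is trivial if $\epsilon>1$. Fact A.1(d) completes the proof. ∎
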